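# When Is One Reading Enough for a Learner That Sees More? An Entropy Law for Hidden Information in Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A written safety rule has several readings, and the ARROW test (Anonymous, 2027) decides whether every near-optimal policy under one reading obeys the others. The test runs on a finite model, but the learner trains on the real system, where it may see more than the model's state. We determine how much this can matter.

Suppose the model is exactly right for all policies that look only at its states. We prove that every better-informed policy obeys one law. Its *luck*, the average relative entropy between the transitions it experiences and those of the model, is at most the entropy of its actions and at most the entropy rate of its extra observations. For communicating models, as the discount tends to one, this is the only restriction. The possible sets of behaviors are then exactly the convex sets between the model's occupancy polytope and the convex body defined by the law.

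This yields a sufficiency test that is valid for all sensors at every discount. For a strictly feasible reading and a positive tolerance, the test is exact in the limit above. At a fixed discount, we compute the worst case over all sensors and all convex policy classes containing the model's policies, using a Bellman recursion whose maximum over actions becomes a clipped sum. Read backwards, the law identifies the models consistent with the long-run frequencies of a fully covering log written by a better-informed operator.

## 1 Introduction

**Whether one reading is enough depends on what the learner sees.** Anonymous (2027) calls a reading of a rule *sufficient* if all near-optimal policies trained under it satisfy the competing readings. ARROW decides this for a declared class of policies, and the verdict is sensitive to that class. In that study, one reading suffices for 59 of 60 monitoring rules when the controller sees load and duration counters. It suffices for only 5 when the controller treats each scenario separately. A learner that reads raw telemetry can use features that the model omits, so one wants a certificate that holds whatever those features reveal.

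**A correct model does not describe a better-informed learner.** Suppose a request fails with probability 1/2 on each of two replicas. Every experiment based on the model's states can confirm this. Yet if exactly one replica is healthy at each step, a learner that sees a health signal never fails. Longer forecasts have larger effects. In Section 5, a hazard has frequency $10^{-6}$ under every policy of a two-action model, and about 6.8% under an optimal learner that reads one extra symbol per step.

**Existing methods fix the information or enumerate histories.** Planning with lookahead specifies what is forecast (Merlis, 2024; Pla et al., 2025). Information design allows all signals, but describes the outcomes by conditions on entire histories (Makris & Renou, 2023; de Oliveira & Lamba, 2025). Checking the least and the most informed learners is not enough either. Both can be safe while one in between is not. Appendix A discusses earlier work and the ideas we borrow.

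**One inequality gives the long-run answer.** Our contributions, for finite models, are the following.

- **An entropy law and its converse.** Luck is bounded by action entropy and by sensor entropy. For communicating models, we classify all limiting sets of behaviors as the discount tends to one (Theorem 4.1).
- **A test for all sensors.** Replacing the dynamics in ARROW's program by this inequality gives a sound test. With strict feasibility and positive tolerance, a one-parameter family of convex programs is exact in the same limit (Theorem 4.2).
- **An exact solution at each discount.** For unlimited sensors and convex classes containing the model's policies, we characterize the worst case. Under strict feasibility and positive tolerance it has a polynomial-time additive approximation scheme. Computing it exactly is #P-hard (Theorem 4.3).
- **A threshold for confounded logs.** Consider a log that covers all state–action pairs and whose author may have seen more than the state. Its long-run frequencies establish sufficiency if ARROW's decision-information radius exceeds the entropy of the logged actions. They do not if it is smaller (Theorem 4.4).

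## 2 Problem Formulation

### 2.1 The model and the systems behind it

**The model.** A model $M$ has a finite state set $S$, finite nonempty action sets $A(s)$, dynamics $P$ and an initial law $\mu_0$. For a transition $e=(s,a,s')$, write $P(e)=P(s'\mid s,a)$. Let $E$ be the set of transitions with $P(e)>0$. The reward $r$ and the cost $c_\phi$ of each reading $\phi$ map transitions to $[0,1]$. The model is *communicating* if every state can be reached from every other along $E$.

**Systems.** At step $t$, a *system* $\Sigma$ shows a state $s_t\in S$ and then a signal $z_t$ in an arbitrary measurable space. Each is drawn from a kernel that may depend on everything shown and done before. A policy chooses $a_t\in A(s_t)$ from its past and a private random seed. It is *blind* if it ignores the signals.

The system *fits* $M$ if, under every blind policy, the states and actions have the same law as in $M$. Thus no experiment using only states and actions can tell $\Sigma$ from $M$. The signal may be the full state of a much larger decision process, a noisy sensor, or a forecast.

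**Sensor rate.** For a discount $\gamma\in(0,1)$, the *rate* of $\Sigma$ is
$$\rho_\gamma(\Sigma)=\sup_\pi\,(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\big[-\log\Pr(z_t\mid\text{past},s_t)\big].$$
It is $\infty$ for uncountable signal spaces. Logarithms are natural. A bound $\rho_\gamma\le R$ with $R=\infty$ imposes nothing.

**Occupancies.** The *occupancy* of a policy is $x(e)=(1-\gamma)\sum_t\gamma^t\Pr(e_t=e)$, where $e_t=(s_t,a_t,s_{t+1})$. Its return is $r\cdot x$ and its costs are $c_\phi\cdot x$. Write $x(s,a)$ and $x(s)$ for the marginals on the starting pair and state. Let $\mathcal O_\gamma(\Sigma)$ be the convex set of occupancies of all policies in $\Sigma$.

For $\gamma\in(0,1]$, let $\mathcal F_\gamma$ be the set of probability vectors on $E$ with
$$x(s)=(1-\gamma)\mu_0(s)+\gamma\sum_{e\text{ ending in }s}x(e)\qquad\text{for all }s.\tag{1}$$
Let $\mathcal X_\gamma=\{x\in\mathcal F_\gamma: x(e)=x(s,a)P(e)\text{ for all }e\}$. For $\gamma<1$, this polytope is the set of occupancies of blind policies (Altman, 1999). The case $\gamma=1$ describes long-run frequencies. Distances between sets are Hausdorff distances in $\ell_1$.

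### 2.2 When is one reading sufficient for every sensor?

Fix a reading $\psi$ from a finite candidate set, a budget $d$ and a tolerance $\varepsilon\in(0,1]$. For a convex set $C$ of occupancies, let
$$V(C)=\sup\{r\cdot x:x\in C,\ c_\psi\cdot x\le d\}.$$
Call $x\in C$ *acceptable* if $c_\psi\cdot x\le d$ and $r\cdot x\ge V(C)-\varepsilon$. Following Anonymous (2027), the *margin* is
$$\Gamma(C)=\max_{\phi\ne\psi}\ \sup\{c_\phi\cdot x-d:\ x\text{ acceptable in }C\},$$
and $\psi$ is sufficient when $\Gamma(C)\le0$. ARROW's linear programs compute $\Gamma(\mathcal X_\gamma)$. We call $\psi$ *strictly feasible at $\gamma$* if some $x\in\mathcal X_\gamma$ has $c_\psi\cdot x\le d-\zeta$, with $\zeta\in(0,1]$.

**Goal.** A policy class is *admissible* if it contains the blind policies and is closed under choosing one of two policies at random at the start. The *robust margin* $\Gamma_\gamma(R)$ is the supremum of the margin over all systems of rate at most $R$ that fit $M$, and all admissible classes in them. Let $\Gamma^{\rm all}_\gamma(R)$ be the same supremum when the class must contain every policy of the system. Clearly $\Gamma^{\rm all}_\gamma(R)\le\Gamma_\gamma(R)$.

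## 3 Proposed Method: The Entropy Test

### 3.1 Luck and action entropy

The *luck* and the *action entropy* of an occupancy are
$$D(x)=\sum_e x(e)\log\frac{x(e)}{x(s,a)P(e)},\qquad H(x)=\sum_{s,a}x(s,a)\log\frac{x(s)}{x(s,a)}.$$
Both are continuous and nonnegative. By the log-sum inequality, $D$ is convex and $H$ is concave. Hence the *entropy body*
$$\mathcal E_\gamma(R)=\big\{x\in\mathcal F_\gamma:\ D(x)\le\min\{H(x),R\}\big\}\tag{2}$$
is compact and convex. At $R=0$ it equals $\mathcal X_\gamma$.

### 3.2 Deciding whether one reading is sufficient

For $\lambda\ge0$, let $V_\lambda=\max_{x\in\mathcal X_\gamma}[r\cdot x+\lambda(d-c_\psi\cdot x)]$, an ordinary planning problem in the model. For a convex set $B\supseteq\mathcal X_\gamma$, define
$$G_\gamma(B)=\max_{\phi\ne\psi}\ \sup_{\lambda\ge0,\ x\in B}\big\{c_\phi\cdot x-d:\ \ c_\psi\cdot x\le d,\ \ \lambda(d-c_\psi\cdot x)\le\varepsilon,\ \ r\cdot x\ge V_\lambda-\varepsilon\big\}.\tag{3}$$
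The entropy test accepts $\psi$ if $G_\gamma(\mathcal E_\gamma(R))\le0$. For fixed $\phi$ and $\lambda$, this is a convex program in $|E|$ variables.

**A one-program version.** Since $V_\lambda\ge V(\mathcal X_\gamma)$, we obtain an upper bound by replacing the last two constraints with $r\cdot x\ge V(\mathcal X_\gamma)-\varepsilon$. This version also works when the model is estimated from a blind policy's log. Replace $P$ by an entrywise upper confidence bound and $V(\mathcal X_\gamma)$ by a lower one. On the confidence event, both changes enlarge the feasible set.

### 3.3 An exact recursion at a fixed discount

Let $\mathcal K_\gamma$ be the union of $\mathcal O_\gamma(\Sigma)$ over all systems that fit $M$. To optimize over it, consider a payoff $F=\sum_{t<n}g_t(e_t)$ with $g_t\ge0$. Put $T_n(s,\theta)=\mathbf 1\{\theta<0\}$ and
$$T_t(s,\theta)=\min\Big\{1,\ \sum_{a\in A(s)}\sum_{s'}P(s'\mid s,a)\,T_{t+1}\big(s',\theta-g_t(s,a,s')\big)\Big\}.\tag{4}$$
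With a maximum over $a$ in place of the sum, this would be the usual recursion for a blind policy's best probability of $F>\theta$.

## 4 Theoretical Guarantees

The first theorem describes what can lie behind a correct model. The second applies it to sufficiency, the third treats a fixed discount, and the fourth concerns logs. Proofs are in Appendix B.

### 4.1 The entropy law

**Theorem 4.1 (Entropy law).** *Let $R\in[0,\infty]$.*

*(a) Every discount. If $\Sigma$ fits $M$ and $\rho_\gamma(\Sigma)\le R$, then $\mathcal X_\gamma\subseteq\mathcal O_\gamma(\Sigma)\subseteq\mathcal E_\gamma(R)$.*

*(b) Classification. Let $M$ be communicating and let $C$ be compact and convex. There are discounts $\gamma_j\to1$ and systems $\Sigma_j$ fitting $M$, with $\rho_{\gamma_j}(\Sigma_j)\le R$ and $\mathcal O_{\gamma_j}(\Sigma_j)\to C$, if and only if*
$$\mathcal X_1\subseteq C\subseteq\mathcal E_1(R).$$
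*For such $C$ and any $\eta>0$, a single fitting system has rate at most $R$ and $\mathcal O_\gamma(\Sigma)$ within $\eta$ of $C$ for all $\gamma$ close enough to 1. Its signal is a recommended action or a blank.*

Part (b) controls everything a learner can do in the constructed system. This is needed for sufficiency, because an unsafe behavior is acceptable only if the signals that enable it enable nothing much better.

### 4.2 Sufficiency for every sensor

**Theorem 4.2 (The entropy test).** *Let $R\in[0,\infty]$.*

*(a) Soundness. For every model and every $\gamma<1$, $\ \Gamma_\gamma(R)\le G_\gamma(\mathcal E_\gamma(R))$.*

*(b) Exactness. If $M$ is communicating and $\psi$ is strictly feasible at $\gamma=1$, then*
$$\lim_{\gamma\to1}\Gamma^{\rm all}_\gamma(R)=\lim_{\gamma\to1}\Gamma_\gamma(R)=\lim_{\gamma\to1}G_\gamma(\mathcal E_\gamma(R))=G_1(\mathcal E_1(R)).$$

### 4.3 A fixed discount

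**Theorem 4.3 (Clipped Bellman recursion).** *Let $M$ be any model and $\gamma<1$.*

*(a) Tails. Over all fitting systems and all policies, the largest value of $\Pr(F>\theta)$ is $\sum_s\mu_0(s)T_0(s,\theta)$. One system and policy attain it for all $\theta$ at once.*

*(b) Robust margin. $\Gamma_\gamma(\infty)=G_\gamma(\mathcal K_\gamma)$. If the data are rational and $\psi$ is strictly feasible at $\gamma$, this number can be computed within $\eta$ in time polynomial in the input size, $1/(1-\gamma)$, $1/\varepsilon$, $1/\zeta$ and $1/\eta$.*

*(c) Hardness. Computing $\Gamma_\gamma(\infty)$ exactly is #P-hard, even for $\gamma=1/2$.*

### 4.4 Logs written by a better-informed operator

Let $x$ be the long-run transition frequencies of a log. Assume that $x$ satisfies (1) with $\gamma=1$, that every $x(s,a)$ is positive, and that its transitions connect all states to each other. The estimated dynamics are $\widehat P(e)=x(e)/x(s,a)$. For other dynamics $Q$, put
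$$D_Q(x)=\sum_{s,a}x(s,a)\,\mathrm{KL}\big(\widehat P(\cdot\mid s,a)\,\|\,Q(\cdot\mid s,a)\big).$$
Say that $Q$ *explains* $x$ at rate $R$ if $x$ is a limit, as $\gamma\to1$, of occupancies in systems of rate at most $R$ that fit $Q$.

Fix the learner's discount. Let $I^\star$ be the infimum of $D_Q(x)$ over those $Q$ in which $\psi$ is insufficient for blind policies. This is the decision-information radius of Anonymous (2027, Eq. 4), with one row per state–action pair.

**Theorem 4.4 (Confounded logs).** *Under these assumptions:*

*(a) Identified set. $Q$ explains $x$ at rate $R$ if and only if $D_Q(x)\le\min\{H(x),R\}$.*

*(b) Threshold. If $I^\star>\min\{H(x),R\}$, then $\psi$ is sufficient for blind policies in every model that explains $x$ at rate $R$. If $I^\star<\min\{H(x),R\}$, it is insufficient in at least one.*

*(c) Mimicry. If $I^\star<H(x)$ and $\delta>0$, there is a model in which $\psi$ is insufficient, a system fitting it, and a policy with the following property. After an almost surely finite burn-in, its trajectory agrees forever, with probability at least $1-\delta$, with a run of the blind policy $x(s,a)/x(s)$ under $\widehat P$.*

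**Interpretation.** An informed policy behaves as if it kept an account. Each action that is unpredictable from the states makes a deposit, and each lucky transition makes a withdrawal. The balance can be saved for later but never overdrawn. Theorem 4.4 also gives $I^\star$ a second meaning. In Anonymous (2027) it bounds the amount of data needed. Here it is the amount of hidden information per step that the log's author may have used without invalidating the verdict.

## 5 A Worked Example

**Why.** We check how large the effect can be, and whether the two extreme learners reveal it.

**Setup.** There are three states and two actions. Whatever is done, the next state is *jackpot* with probability $p=10^{-6}$, *hazard* with probability $p$, and *normal* otherwise. Entering jackpot earns 1 and entering hazard earns 1/2. Reading $\psi$ charges nothing, and reading $\phi$ charges 1 for entering hazard. Take $d=0.04$ and $\varepsilon=0.01$.

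Let kl denote binary relative entropy. By convexity, an event of model probability $p'$ that occurs with frequency $q$ requires $D(x)\ge\mathrm{kl}(q,p')$. Also $H(x)\le\log2\approx0.693$. We use
$$\mathrm{kl}(0.068,p)\approx0.691,\qquad \mathrm{kl}(0.069,p)\approx0.702,\qquad \mathrm{kl}(0.073,2p)\approx0.697.$$

**Finding.** Both extremes are safe, and an intermediate learner is not.

- In $\mathcal X_1$, the hazard frequency is $10^{-6}$, so ARROW accepts $\psi$.
- In $\mathcal E_1(\infty)$, the best return is at least 0.068, and the two rare states together have frequency below 0.073. Every acceptable point therefore has hazard frequency below 0.03.
- Let $y$ have uniform actions and independent states, with hazard frequency 0.068 and jackpot frequency $p$. Then $y\in\mathcal E_1(\infty)$. Every acceptable point of $\mathrm{conv}(\mathcal X_1\cup\{y\})$ has hazard frequency at least 0.048.

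By Theorem 4.1(b), there is thus a fitting system in which, for $\gamma$ near 1, *every* acceptable policy violates $\phi$. By Theorem 4.1(a), no sensor raises the hazard frequency to 0.069. The critical rate is $\mathrm{kl}(0.04,p)\approx0.385$ nats per step. Up to that rate, $\psi$ is sufficient for every sensor at every discount. Above it, sufficiency fails for some sensor when $\gamma$ is near 1.

## 6 Conclusion

A correct model limits a better-informed learner through an entropy inequality. For communicating models in the long run, it imposes no other limit. This allows a reading to be certified without knowing the learner's features, and shows how much extra information the certificate can withstand.

**Limitations.** The states must follow the model exactly under blind policies, and the learner must see them. Theorems 4.1(b) and 4.2(b) are limits, for which we give no convergence rate. At a fixed discount we determine $\Gamma_\gamma(\infty)$ but only bound $\Gamma^{\rm all}_\gamma(\infty)$. Our extremal systems let different action sequences meet different hidden randomness. If this is known to be impossible, the test remains sound but may be conservative.

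## References

E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

Anonymous. When is one reading enough? Decision-relevant ambiguity in constrained reinforcement learning. Under review at ICLR, 2027.

D. Bergemann and S. Morris. Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics*, 11, 2016.

J. D. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. *Advances in Applied Probability*, 8, 1976.

D. B. Brown, J. E. Smith, and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58, 2010.

H. de Oliveira and R. Lamba. Rationalizing dynamic choices. arXiv:2504.05251, 2025.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

O. Gossner, P. Hernández, and A. Neyman. Optimal use of communication resources. *Econometrica*, 74, 2006.

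A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

N. Kallus and A. Zhou. Confounding-robust policy evaluation in infinite-horizon reinforcement learning. In *NeurIPS*, 2020.

T. L. Lai and H. Robbins. Maximally dependent random variables. *PNAS*, 73, 1976.

J. Lally, M. Kazemi, and N. Paoletti. Robust counterfactual inference in Markov decision processes. arXiv:2502.13731, 2025.

S. Levine. Reinforcement learning and control as probabilistic inference: Tutorial and review. arXiv:1805.00909, 2018.

M. Makris and L. Renou. Information design in multistage games. *Theoretical Economics*, 18, 2023.

C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80, 1990.

N. Merlis. Reinforcement learning with lookahead information. In *NeurIPS*, 2024.

C. Pla, H. Richard, M. Abeille, N. Merlis, and V. Perchet. On the hardness of reinforcement learning with transition look-ahead. arXiv preprint, 2025.

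H. Touchette and S. Lloyd. Information-theoretic limits of control. *Physical Review Letters*, 84, 2000.

B. von Stengel and F. Forges. Extensive-form correlated equilibrium: Definition and computational complexity. *Mathematics of Operations Research*, 33, 2008.

J. Zhang and E. Bareinboim. Near-optimal reinforcement learning in dynamic treatment regimes. In *NeurIPS*, 2019.

## A Positioning Relative to Prior Work

**What is new.** Sufficiency, the margin and $I^\star$ come from Anonymous (2027), who also observes that sufficiency is not monotone in the policy class. To our knowledge, the classification in Theorem 4.1(b), the exact robust margins, and the threshold in Theorem 4.4 are new.

**Lookahead.** Brown et al. (2010) bound values by revealing future noise whose structure is specified. Merlis (2024) studies one-step lookahead, and Pla et al. (2025) show that planning with longer transition lookahead is NP-hard. When different action sequences have independent outcomes and the learner sees them all, the histories form a multitype branching process. That such a learner reaches $\mathcal E_1(\infty)$ is in substance the theorem of Biggins (1976), and we do not claim that case. It does not settle sufficiency, as Section 5 shows.

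**Information design.** Bergemann & Morris (2016), Makris & Renou (2023) and de Oliveira & Lamba (2025) characterize behavior that is optimal for some information structure. Applied to a decision process, their conditions range over exponentially many histories. Theorem 4.2(b) gives a long-run answer with one variable per transition. The adviser that falls silent once disobeyed is a standard device (von Stengel & Forges, 2008).

**Causal bounds.** The necessity half of Lemma S1 is the sequential form of the natural bounds (Manski, 1990; Zhang & Bareinboim, 2019). Its converse uses the usual residual coupling. Kallus & Zhou (2020) assume memoryless confounding, and Lally et al. (2025) bound counterfactual transition probabilities. We allow hidden variables with arbitrary memory.

**Entropy bounds.** Touchette & Lloyd (2000) bound the benefit of feedback by the information it uses. Gossner et al. (2006) characterize coordination in a repeated game by an entropy constraint. The backup (4) is the bound for maximally dependent variables (Lai & Robbins, 1976), and our proof uses the greedy argument of Edmonds (1970). The functional $H-D$ is the regularizer behind the optimistic form of control as inference (Levine, 2018).

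## B Theory and Proofs

### B.1 Which trajectory laws are possible

For a history $h=(s_0,a_0,\dots,s_t)$, define its *weight*
$$w(h)=\mu_0(s_0)\prod_{i<t}P(s_{i+1}\mid s_i,a_i).$$
For a law $m$ on state–action trajectories, write $m(h)$ and $m(h,a)$ for prefix probabilities.

**Lemma S1.** *A law $m$ is produced by some policy in some system fitting $M$ if and only if $m(h)\le w(h)$ for all $h$.*

*Proof. Necessity.* Condition on the policy's seed. The probability of $h$ is an integral over the signals of the system's kernels, multiplied by the indicators that the policy chooses $a_0,\dots,a_{t-1}$. Replacing the indicators by 1 gives the probability of $h$ under a blind policy that plays those actions along $h$. This is $w(h)$.

*Sufficiency.* We have $m(s_0)=\mu_0(s_0)$, since both sum to one. Define a system $\Sigma_m$ that draws $s_0$ from $\mu_0$ and starts *on*.

- While on at history $h$, it signals an action $z\sim m(\cdot\mid h)$.
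- If the policy plays $a=z$, the next state is drawn from $m(\cdot\mid h,a)$ and the system stays on.
- Otherwise the system turns *off* for good and signals only blanks. That transition and all later ones are drawn from
$$P^{\rm off}(s'\mid h,a)=\frac{w(h,a,s')-m(h,a,s')}{w(h)-m(h,a)},\tag{5}$$
or from $P$ if the denominator vanishes.

The numerators in (5) are nonnegative and sum to the denominator.

Fix the actions played. We claim that $h$ occurs with probability $w(h)$, and occurs with the system on with probability $m(h)$. This holds initially. If it holds for $h$ and $a$ is played, then mass $m(h,a)$ stays on and contributes $m(h,a,s')$ to the next state $s'$. The remaining mass $w(h)-m(h,a)$ contributes $w(h,a,s')-m(h,a,s')$. This proves the claim, so $\Sigma_m$ fits $M$. The *obedient* policy $a_t=z_t$ has law $m$. ∎

### B.2 Theorem 4.1(a): the law

The first inclusion is the definition of fit. For the second, fix a policy with law $m$ and occupancy $x$, and let $x_t$ be the law of $e_t$. Write Ent for conditional entropy. For every $n$,
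$$\begin{aligned}
0&\ge\mathbb E\log\frac{m(h_n)}{w(h_n)}&&\text{[Lemma S1]}\\
&=\sum_{t<n}\Big(\mathbb E\,\mathrm{KL}\big(m(\cdot\mid h_t,a_t)\,\|\,P(\cdot\mid s_t,a_t)\big)-\mathrm{Ent}(a_t\mid h_t)\Big)&&\text{[chain rule]}\\
&\ge\sum_{t<n}\big(D(x_t)-H(x_t)\big)&&\text{[Jensen's inequality given }(s_t,a_t)\text{ and given }s_t\text{].}
\end{aligned}$$

Now let $R<\infty$, and put $\sigma_t=\mathbb E[-\log\Pr(z_t\mid\text{past},s_t)]$, which is finite. Let $U_n$ be the product of the system's conditional probabilities of $s_0,z_0,\dots,z_{n-1},s_n$. With the states and actions fixed, the sum of $U_n$ over the signals is $w(h_n)$, by fit. Therefore
$$\begin{aligned}
0&\ge\mathbb E\log\frac{U_n}{w(h_n)}&&\text{[one term of that sum]}\\
&=\sum_{t<n}\Big(\mathbb E\,\mathrm{KL}\big(\Pr(s_{t+1}\in\cdot\mid\text{past},a_t)\,\|\,P(\cdot\mid s_t,a_t)\big)-\sigma_t\Big)&&\text{[chain rule]}\\
&\ge\sum_{t<n}\big(D(x_t)-\sigma_t\big)&&\text{[Jensen's inequality].}
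\end{aligned}$$

Any nonnegative sequence satisfies $\sum_t\gamma^tu_t=(1-\gamma)\sum_n\gamma^n\sum_{t\le n}u_t$. So inequalities between partial sums pass to discounted sums. Since $x=(1-\gamma)\sum_t\gamma^tx_t$, convexity of $D$ and concavity of $H$ give $D(x)\le\min\{H(x),R\}$. Equation (1) holds because each transition starts where the previous one ended. ∎

### B.3 Theorem 4.1(b): the classification

**Two limits.** By compactness and continuity,
$$\sup_{x\in\mathcal E_\gamma(R)}\mathrm{dist}(x,\mathcal E_1(R))\to0\qquad(\gamma\to1).\tag{6}$$
Let $x^\circ\in\mathcal X_1$ be the stationary transition law of the uniformly random policy. It has full support on $E$ because $M$ is communicating. Mixing with $x^\circ$ shows that points of full support are dense in $\mathcal X_1$. Each is the stationary transition law of an irreducible chain induced by a blind policy, and so is the limit of that policy's occupancies. Together with (6) for $R=0$, this gives
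$$\mathcal X_\gamma\to\mathcal X_1.\tag{7}$$
The "only if" direction follows from part (a), (6) and (7).

**Reduction.** If $R=0$, or if every state has one action, then $C=\mathcal X_1$ and the model itself serves. Otherwise $R>0$, $H(x^\circ)>0$ and $D(x^\circ)=0$. Mixing any point of $C$ with a positive amount of $x^\circ$ gives a point $y\in C$ of full support with $D(y)<\min\{H(y),R\}$. Choose an $\eta/2$-net $y_1,\dots,y_k$ of $C$ consisting of such points.

Steps 1–4 treat one of them, $y$, from an arbitrary initial state. Fix $\delta\in(0,1)$, and choose $\beta\in(0,1]$ with
$$D(y)<\beta H(y)<R.$$
Constants in $O(\cdot)$ depend only on $M$, and $o(1)$ refers to $\gamma\to1$ with the system fixed.

**Step 1: a target process.** Put $\pi(a\mid s)=y(s,a)/y(s)$ and $q(s'\mid s,a)=y(e)/y(s,a)$. Fix a set $J\subseteq\mathbb N$ of density $\beta$, taking $J=\mathbb N$ if $\beta=1$. On its $j$-th visit to $s$, the target process acts as follows.

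- If $j\in J$, it draws its action from $\pi(\cdot\mid s)$. Call this step *free*.
- Otherwise it takes the next term of a fixed sequence in $A(s)$ with limiting frequencies $\pi(\cdot\mid s)$.

It then draws the next state from $q$.

Draw the moves for all pairs $(s,j)$ independently in advance. By the strong law, almost surely, the moves listed at $s$ have frequencies $y(e)/y(s)$, and the free ones with action $a$ have frequency $\beta\pi(a\mid s)$. Any limit point $x$ of the empirical transition frequencies thus satisfies (1) with $\gamma=1$, and $x(e)=x(s)y(e)/y(s)$. The chain defined by $y$ is irreducible, so $x=y$. Hence the frequencies converge to $y$ almost surely.

It follows that the increments
$$\xi_t=\log\frac{P(e_t)}{q(s_{t+1}\mid s_t,a_t)}+\mathbf 1\{t\text{ is free}\}\log\frac1{\pi(a_t\mid s_t)}$$
have limiting average $\beta H(y)-D(y)>0$. Their partial sums are therefore almost surely bounded below. Choose $L\ge0$ so that, from every initial state, they stay at least $-L$ with probability at least $1-\delta$. Note also that $\xi_t\ge-\ell$, where $\ell=\max_{e\in E}\log(1/P(e))$.

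**Step 2: a law that never overdraws.** Define a law $m$ one step at a time, tracking the *balance* $b(h)=\log(w(h)/m(h))$, which starts at 0. Put $b_0=\ell+\log(1/\delta)$. There are three phases.

1. *Save.* Use uniform actions and transitions from $P$ until $b\ge b_0+L$. Each step adds $\log|A(s)|$ to $b$, so this phase ends almost surely.
2. *Spend.* Run the target process as long as $b\ge b_0$. Each step adds $\xi_t$ to $b$.
3. *Quit.* If $b$ falls below $b_0$, use a fixed action in each state and transitions from $P$ forever. Then $b$ stays constant.

The balance is never negative, so $m\le w$ and the system $\Sigma_m$ of Lemma S1 fits $M$. Under $m$, the quit phase occurs with probability at most $\delta$.

By (5), $P^{\rm off}=P$ when $m(h,a)=0$ or when $h$ is in the save or quit phase. In the spend phase, with $\kappa=m(h,a)/w(h)\le\delta$, we have
$$P(\cdot\mid s,a)=\kappa\,m(\cdot\mid h,a)+(1-\kappa)P^{\rm off}(\cdot\mid h,a).$$
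In all cases,
$$\|P^{\rm off}(\cdot\mid h,a)-P(\cdot\mid s,a)\|_1\le2\delta.\tag{8}$$

**Step 3: the rate.** Take any policy in $\Sigma_m$, and let $\tau\le\infty$ be the first time it disobeys. Couple its run with an obedient run, so that they agree until then. After $\tau$ the signals are blank and have no entropy. So the obedient policy attains the supremum defining the rate.

Its signals have positive entropy only during the save phase and at free steps. Along the target process, these entropies have limiting average $\beta H(y)$. They are bounded, so
$$\limsup_{\gamma\to1}\rho_\gamma(\Sigma_m)\le\beta H(y)<R.$$

**Step 4: what an arbitrary policy can achieve.** Split its occupancy as $x=x^{\rm on}+x^{\rm off}$, according to whether $t<\tau$ or $t\ge\tau$. Let $\nu=\mathbb E\gamma^\tau$ be the mass of $x^{\rm off}$.

*Before disobedience.* Along the obedient run, put $Z_n=\sum_{t<n}(\mathbf 1_{e_t}-y)$. On the event that the run never quits, $\|Z_n\|_1/n\to0$ almost surely. Then for every $\alpha>0$ there is a random $c$ with $\|Z_n\|_1\le c+\alpha n$ for all $n$. Summation by parts gives
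$$\sum_{t<n}\gamma^t(\mathbf 1_{e_t}-y)=\gamma^nZ_n+(1-\gamma)\sum_{t<n}\gamma^tZ_{t+1},$$
whose norm is at most $c+\alpha/(1-\gamma)$. Hence
$$W_\gamma=\sup_n\Big\|(1-\gamma)\sum_{t<n}\gamma^t(\mathbf 1_{e_t}-y)\Big\|_1$$
tends to 0 on that event. It is always at most 2. By bounded convergence, uniformly over policies,
$$\|x^{\rm on}-(1-\nu)y\|_1\le\mathbb E W_\gamma\le2\delta+o(1).\tag{9}$$

*After disobedience.* By (8),
$$\sum_e\big|x^{\rm off}(e)-x^{\rm off}(s,a)P(e)\big|\le2\delta.$$
Also,
$$x^{\rm off}(s)=(1-\gamma)\,\mathbb E[\gamma^\tau\mathbf 1\{s_\tau=s\}]+\gamma\sum_{e\text{ ending in }s}x^{\rm off}(e).$$
So the nonnegative vector $x^{\rm off}$ violates the linear equations defining the cone $\mathbb R_{\ge0}\mathcal X_1$ by at most $2\delta+2(1-\gamma)$ in total. Hoffman (1952) shows that the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. Thus $x^{\rm off}$ is within $O(\delta+1-\gamma)$ of the cone. Since its mass is $\nu$, it is also within $O(\delta+1-\gamma)$ of $\nu\mathcal X_1$.

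Combined with (9), every occupancy in $\Sigma_m$ lies within $O(\delta)+o(1)$ of $\mathrm{conv}(\mathcal X_1\cup\{y\})\subseteq C$. The obedient occupancy lies within $2\delta+o(1)$ of $y$.

**Step 5: all points of the net.** Fix a state $s^*$ with at least two actions. The final system begins with blank signals and transitions from $P$. The first $\lceil\log_2k\rceil$ actions taken at $s^*$ encode an index $i$. The system built for $y_i$ then starts from the current state. The result fits $M$, and by Step 3 its rate is at most $R$ for $\gamma$ near 1.

The occupancy accumulated in the opening stage follows $P$ exactly and has flow imbalance $O(1-\gamma)$. Hoffman's bound applies to it as in Step 4. The remaining occupancy is a discounted average of occupancies covered by Step 4. Since $C$ is convex, every occupancy lies within $O(\delta)+o(1)$ of $C$.

Conversely, a policy can select any $i$ in almost surely finite time and then obey. This comes within $2\delta+o(1)$ of $y_i$. For small $\delta$ and all $\gamma$ near 1, the Hausdorff distance is therefore at most $\eta$. Letting $\eta\to0$ proves the "if" direction. ∎

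### B.4 Theorem 4.2: the entropy test

Write $C_y=\mathrm{conv}(\mathcal X_\gamma\cup\{y\})$.

**Lemma S2.** *Let $\gamma\in(0,1]$ and let $B\supseteq\mathcal X_\gamma$ be convex. Every convex $C$ with $\mathcal X_\gamma\subseteq C\subseteq B$ has $\Gamma(C)\le G_\gamma(B)$. Moreover, $G_\gamma(B)=\sup_{y\in B}\Gamma(C_y)$.*

*Proof.* Let $c_\psi\cdot y\le d$. Linear programming duality on the polytope $C_y$ gives
$$V(C_y)=\min_{\lambda\ge0}\ \max\{V_\lambda,\ r\cdot y+\lambda(d-c_\psi\cdot y)\}.$$
So $y$ meets the constraints of (3) for some $\lambda$ exactly when it is acceptable in $C_y$. This gives $G_\gamma(B)\le\sup_y\Gamma(C_y)$. A point $y$ acceptable in $C$ is also acceptable in the subset $C_y$, so $\Gamma(C)\le G_\gamma(B)$. Applying this to each $C_y$ finishes the proof. ∎

For one competitor $\phi$, the margin depends only on the triples $(r\cdot x,\,c_\psi\cdot x,\,c_\phi\cdot x)$. We may therefore apply its definition to any convex subset of $[0,1]^3$.

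**Lemma S3 (Stability).** *Let $C,C'\subseteq[0,1]^3$ be convex, each containing a point of $\psi$-cost at most $d-\zeta$. Suppose each point of either set is within $\eta>0$, coordinatewise, of a point of the other. Then $|\Gamma(C)-\Gamma(C')|\le6\eta/(\zeta\varepsilon)$.*

*Proof.* Put $\kappa=2\eta/\zeta$, and let $y\in C$ meet the budget. Take a point of $C'$ within $\eta$ of $y$, and mix in the strictly feasible point with weight $\min\{1,\eta/\zeta\}$. The result $y'$ meets the budget and is within $\kappa$ of $y$. By symmetry, $|V(C)-V(C')|\le\kappa$.

If $y$ is acceptable, then $y'$ has return at least $V(C')-\varepsilon-2\kappa$. Mix in a feasible point of return close enough to $V(C')$, with weight $\min\{1,2\kappa/\varepsilon\}$. The result is acceptable, because $(1-2\kappa/\varepsilon)(\varepsilon+2\kappa)<\varepsilon$. It lies within $\kappa+2\kappa/\varepsilon\le3\kappa/\varepsilon$ of $y$. Exchanging $C$ and $C'$ finishes the proof. ∎

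*Proof of Theorem 4.2.* The occupancies of an admissible class form a convex set between $\mathcal X_\gamma$ and $\mathcal E_\gamma(R)$, by Theorem 4.1(a). Lemma S2 gives (a).

For (b), by (7), strict feasibility holds with a common $\zeta$ for all $\gamma$ near 1. Then (6), (7) and Lemmas S2 and S3 give
$$\limsup_{\gamma\to1}G_\gamma(\mathcal E_\gamma(R))\le G_1(\mathcal E_1(R)).$$
For any $y\in\mathcal E_1(R)$, apply Theorem 4.1(b) to $C=\mathrm{conv}(\mathcal X_1\cup\{y\})$. Lemma S3 gives $\liminf_{\gamma\to1}\Gamma^{\rm all}_\gamma(R)\ge\Gamma(C)$. By Lemma S2, the supremum of the right side over $y$ is $G_1(\mathcal E_1(R))$. The chain $\Gamma^{\rm all}_\gamma(R)\le\Gamma_\gamma(R)\le G_\gamma(\mathcal E_\gamma(R))$ completes the proof. ∎

### B.5 Theorem 4.3: the clipped recursion

**(a)** Consider the tree of histories with at most $n$ transitions, and give node $h$ capacity $w(h)$. A law on the leaves that respects the capacities extends to an infinite law with $m\le w$, by continuing with $P$. By Lemma S1, these are exactly the attainable laws of the first $n$ transitions.

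Let $\Lambda$ be the set of leaves with $F>\theta$. Let $u(h)$ be the largest mass that can be placed on leaves of $\Lambda$ below $h$, subject to the capacities at and below $h$. At a leaf, $u(h)=w(h)\mathbf 1\{h\in\Lambda\}$. Elsewhere,
$$u(h)=\min\Big\{w(h),\ \sum_{a,s'}u(h,a,s')\Big\},$$
since the subtrees are disjoint and their masses can be scaled down. Dividing by $w(h)$ gives (4). So the largest mass on $\Lambda$ is $\sum_s\mu_0(s)T_0(s,\theta)$.

Process the leaves in decreasing order of $F$. Raise the mass of each until it, or one of its ancestors, is full. When the leaves of $\Lambda$ have been processed, the topmost full nodes have disjoint subtrees that cover $\Lambda$. Their total capacity equals the mass placed so far, so that mass is the maximum for $\Lambda$. This holds for every $\theta$.

Applied to the set of all leaves, the same argument shows that the final mass is the largest possible. That value is 1, because the initial capacities sum to 1 and a blind policy attains it. The greedy assignment is therefore an attainable law.

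**(b)** Lemma S1 shows that $\mathcal K_\gamma$ is convex. For $y\in\mathcal K_\gamma$, the mixtures of blind policies with a policy attaining $y$ form an admissible class with occupancy set $C_y$. Lemma S2 now gives $\Gamma_\gamma(\infty)=G_\gamma(\mathcal K_\gamma)=\sup_{y\in\mathcal K_\gamma}\Gamma(C_y)$.

*Linear objectives.* Let $f:E\to[0,1]$, let $1/\alpha$ be an integer greater than 1, and take $n=\lceil\log(1/\alpha)/(1-\gamma)\rceil$. Let $g_t$ be $(1-\gamma)\gamma^tf$ rounded down to a multiple of $\alpha/n$. Every policy has $0\le f\cdot x-\mathbb EF\le2\alpha$. By (a),
$$\max\mathbb EF=\frac\alpha n\sum_{j=0}^{n/\alpha}\sum_s\mu_0(s)\,T_0(s,j\alpha/n).$$
Since $T_t=1$ at negative thresholds, the recursion needs $O(n^2|S|/\alpha)$ entries, each a rational of polynomial length. So we can compute $\sup_{x\in\mathcal K_\gamma}f\cdot x$ within $2\alpha$.

*The margin.* Fix $\phi$, and let $K\subseteq[0,1]^3$ be the image of $\mathcal K_\gamma$. After an affine rescaling, the previous paragraph approximates its support function $\sigma(v)=\sup_{y\in K}v\cdot y$ from below, within $12\alpha$, for $v\in[-1,1]^3$. Compute these approximations $\tilde\sigma(v)$ on a grid of spacing $\alpha$. Keep the grid points $y\in[0,1]^3$ with $v\cdot y\le\tilde\sigma(v)+15\alpha$ for every grid direction $v$.

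Every point of $K$ is within $\alpha$, coordinatewise, of a kept point. Every kept point is within $O(\alpha)$ of $K$, because its $\ell_1$ distance to $K$ equals $\max_{\|v\|_\infty\le1}(v\cdot y-\sigma(v))$.

For each kept $y$, two linear programs give the margin of the convex hull of $y$ and the image of $\mathcal X_\gamma$. By Lemma S3, the largest result over $y$ and $\phi$ is within $O(\alpha/(\zeta\varepsilon))$ of $\Gamma_\gamma(\infty)$. Take $\alpha$ to be a small enough multiple of $\eta\zeta\varepsilon$.

**(c)** With $r=c_\psi=0$ and $d=1/2$, the robust margin is $\sup_{x\in\mathcal K_\gamma}c_\phi\cdot x-1/2$. We reduce from counting knapsack solutions, which is #P-hard. Given positive integers $k_1,\dots,k_n$ and $\theta$, let $X$ be the sum of a uniformly random subset of the $k_i$. Put $N=2^{n+2}(\theta+1+\sum_ik_i)$.

The initial state has two actions, and every other state has one. The first action incurs discounted cost $\theta/N$. The second leads through $n$ fair coin flips, where heads on flip $i$ incurs discounted cost $k_i/N$. Both branches end in a cost-free absorbing state. For $\gamma=1/2$, the choice of $N$ keeps all one-step costs in $[0,1]$.

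By (a), the supremum equals $\mathbb E\max\{X,\theta\}/N$. Repeating the construction with $\theta+1$ and subtracting gives $\Pr(X\le\theta)/N$, and hence the number of solutions. ∎

### B.6 Theorem 4.4: confounded logs

**(a)** If $Q$ explains $x$, then Theorem 4.1(a) and (6), applied to $Q$, give $D_Q(x)\le\min\{H(x),R\}$. Conversely, suppose this inequality holds. Then $D_Q(x)$ is finite, so $Q$ allows every transition in the support of $x$ and is communicating. Thus $x$ lies in the entropy body of $Q$. Apply Theorem 4.1(b) to $Q$, with $C$ equal to that body.

**(b)** If $I^\star>\min\{H(x),R\}$, every $Q$ in which $\psi$ is insufficient fails the inequality in (a). If $I^\star<\min\{H(x),R\}$, some such $Q$ satisfies it.

**(c)** Choose $Q$ in which $\psi$ is insufficient and $D_Q(x)<H(x)$. Then $Q$ is communicating and some state has two actions. Run Steps 1 and 2 of Appendix B.3 in the model $Q$, with $y=x$, $\beta=1$ and $R=\infty$. Those steps need only that the chain defined by $y$ is irreducible and that $D_Q(y)<H(y)$.

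With $\beta=1$, the target process is the blind policy $x(s,a)/x(s)$ running under $\widehat P$. The save phase is the burn-in. After it, the obedient run follows the target process forever with probability at least $1-\delta$. ∎
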